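# Exact Thresholds for Laws of Large Numbers under Limited Epistemic Irrelevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cozman proved laws of large numbers for unbounded variables whose entire past is weakly irrelevant to them, and asked whether disintegrability can be avoided. We show that it can, together with countable additivity, and that most of the irrelevance judgements can be dropped as well. Suppose only that any fewer than $k_n$ earlier variables are irrelevant to the $n$th. With bounded variances, the strong law is guaranteed exactly when $\sum 1/(nk_n)<\infty$. We also find the exact threshold for every moment of order $p>1$; an extra logarithmic factor appears when $p>2$. Under epistemic irrelevance and a first-moment condition, the threshold is $k_n/\ln\ln n\to\infty$.

## 1 Introduction

How much irrelevance does a law of large numbers for lower and upper expectations need? Take variables $X_1,X_2,\dots$ and nondecreasing integers $1\le k_n\le n$, and suppose that
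$$\overline E[f(X_n)\mid A]=\overline E[f(X_n)] \tag{1}$$
whenever the event $A$ is defined by *fewer than $k_n$* of $X_1,\dots,X_{n-1}$. We speak of *epistemic irrelevance of order $(k_n)$* if this holds for all bounded $f$, and of *weak irrelevance of order $(k_n)$* if it holds for $f(x)=\pm x$. The usual concepts [3, 17] have $k_n=n$.

Write $\underline m_i=\underline E[X_i]$ and $\overline m_i=\overline E[X_i]$. Let $\Delta_n$ be the distance from $\sum_{i\le n}X_i$ to the interval $[\sum_{i\le n}\underline m_i,\sum_{i\le n}\overline m_i]$. The *weak law* says that, for every $\epsilon>0$,
$$\lim_{n\to\infty}\underline P(\Delta_n<\epsilon n)=1.$$
The (finitary) *strong law* says that for every $\epsilon>0$ there is $N$ such that, for all $N'$,
$$\underline P(\forall n\in[N,N+N']:\Delta_n<\epsilon n)>1-2\epsilon .$$
For countably additive measures, the strong law implies $\underline P(\Delta_n/n\to0)=1$.

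De Cooman and Miranda [4] proved both laws for bounded variables when $k_n=n$. Cozman [3, Theorem 4] treated unbounded variables. He assumes countable additivity, weak irrelevance with $k_n=n$, variances at most $\sigma^2$, and $\overline m_i-\underline m_i\le\delta$. He obtains the strong law and
$$\underline P(\Delta_n<\epsilon n)\ge1-\frac{\sigma^2+\delta^2}{\epsilon^2n}, \tag{2}$$
and leaves open whether such results hold without disintegrability.

Later work has reduced the moment assumptions. A finite Choquet first moment suffices under the pseudo-independence of Guo and Li [8]. It also suffices under Zhang's extended negative dependence [18], which does not require countable additivity. See [6, 7, 11] for rates, $m$-dependence and other variants. These hypotheses constrain more than conditional means, and they involve essentially the whole past. Pairwise independence is known to suffice for a single measure [5] and for totally monotone capacities [13]. We shall see that for general sets of measures no fixed order of irrelevance is enough.

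This paper finds the orders that are enough. In each row below, the last column is necessary and sufficient for the strong law to hold in every model that satisfies the first two.

| Irrelevance | Bound, uniform in $i$ | Threshold |
|---|---|---|
| weak | $p$th moment, $1<p\le2$ | $\sum_n n^{-1}k_n^{1-p}<\infty$ |
| weak | $p$th moment, $p>2$ | $\sum_n n^{-1}(k_n\ln(k_n+1))^{-p/2}<\infty$ |
| weak | length of range | $k_n/\ln\ln n\to\infty$ |
| epistemic | integrable tail | $k_n/\ln\ln n\to\infty$ |

In every row the threshold for the weak law is $k_n\to\infty$. Sufficiency uses neither countable additivity nor disintegrability, while the counterexamples are countably additive. We also remove $\delta$ from Expression (2), which makes that bound sharp.

Sections 2 and 3 develop the tools and settle the bounded case. The main results are in Section 4.

## 2 Expectations, irrelevance, and counterexamples

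Let $K$ be a nonempty set of monotone linear functionals $E_P$ with $E_P[1]=1$. Each induces a finitely additive probability $P$. Lower and upper expectations are infima and suprema over $K$, and $\underline m_i,\overline m_i$ are assumed finite. Functions and events are Borel, and an event is identified with its indicator.

The domain of $E_P$ contains the functions of finitely many $X_i$ that grow at most linearly, or at most as fast as a moment assumed finite. We require
$$\lim_{b\to\infty}E_P[(|X_i|-b)^+]=0 . \tag{3}$$
This is automatic under the hypotheses of Theorems 1–5. In Theorem 6 it says that expectations are limits of truncated expectations.

We write $X_J=(X_i)_{i\in J}$ and $\Delta_n^*=\max_{t\le n}\Delta_t$. Variables $X_1,\dots,X_n$ have *order $k$*, where $k\le n$, if Expression (1) holds at each index for events defined by fewer than $k$ predecessors.

### 2.1 Doing without disintegrability

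Expression (1) can be imposed for all nonempty $A$, using full conditional measures. It can also be imposed only when $\overline P(A)>0$, conditioning those $P$ with $P(A)>0$. Either convention gives
$$E_P[f(X_n)g(X_J)]\le\overline E[f(X_n)]\,E_P[g(X_J)] \tag{4}$$
for bounded $g\ge0$ and $J\subseteq[1,n-1]$ with $|J|<k_n$.

Indeed, if $g=A$ and $P(A)>0$, this follows from (1). If $P(A)=0$, both sides vanish; for $f(x)=\pm x$ use (3). Linearity and uniform approximation by simple functions give the general case.

The next lemma replaces $P$ by a countably additive measure. Such representations are familiar in the theory of sublinear expectations [14].

**Lemma 1.** *Let $X_1,\dots,X_n$ be weakly irrelevant of order $k$, and fix $P$. There is a countably additive probability $Q$ on $\mathbb R^n$, whose coordinates we again call $X_i$, such that:*

(a) *$P(F)\le Q(F)$ for closed $F$;*

(b) *$E_Q[h]\le E_P[h]$ for continuous $h\ge0$ in the domain of $E_P$;*

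(c) *$\underline m_i\le E_Q[X_i\mid X_J]\le\overline m_i$ almost surely, for $J\subseteq[1,i-1]$ with $|J|<k$.*

*Proof.* The Riesz theorem gives a Borel measure $Q$ that agrees with $E_P$ on continuous functions of compact support. Take such functions $0\le\chi_R\le1$, equal to one on $[-R,R]^n$ and increasing in $R$. Monotone convergence applied to $h\chi_R$ gives (b).

Suppose $h$ is continuous and $|h|\le C(1+\max_i|x_i|)$. For $R\ge1$,
$$|h|(1-\chi_R)\le4C\sum_i(|x_i|-R/2)^+ .$$
So $E_Q[h]=E_P[h]$ by (3). In particular, $Q$ is a probability. Taking $h=(1-m\operatorname{dist}(\cdot,F))^+$ and letting $m\to\infty$ gives (a).

By (4), $E_Q[(X_i-\overline m_i)g(X_J)]\le0$ for bounded continuous $g\ge0$. Hence the finite signed measure $B\mapsto E_Q[(X_i-\overline m_i)\{X_J\in B\}]$ is nonpositive. This is the upper bound in (c), and the lower bound is symmetric. $\Box$

The events $\{\Delta_n\ge\epsilon n\}$ and $\{\Delta_n^*\ge\epsilon n\}$ are closed, so it suffices to bound them under each $Q$.

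Following Hoeffding's treatment of $U$-statistics [10], we average over subsamples. For $J\subseteq[1,n]$ with $|J|=k$, define the $Q$-martingale
$$M^J_t=\sum_{i\in J,\ i\le t}\big(X_i-E_Q[X_i\mid X_{J\cap[1,i-1]}]\big).$$
By (c), $M^J_t$ lies between the corresponding sums of $X_i-\overline m_i$ and of $X_i-\underline m_i$. Each index belongs to a fraction $k/n$ of the sets $J$. Therefore, almost surely,
$$\frac kn\Delta_t\le\binom nk^{-1}\sum_{|J|=k}|M_t^J|\qquad(t\le n). \tag{5}$$

### 2.2 Models with too little irrelevance

A *$k$-cover* consists of finitely supported distributions $\mu,\nu_1,\dots,\nu_m$ and positive numbers $w_1,\dots,w_m,q$, such that $\mu$ has mean $1$, each $\nu_l$ has mean $-1$, and
$$\mu^{\otimes k}\le\sum_lw_l\nu_l^{\otimes k},\qquad q\Big(1+\sum_lw_l\Big)\le1 .$$

To *sample from the cover*, first choose $\mu$ with probability $q$, $\nu_l$ with probability $qw_l$, and the point mass at $-1$ otherwise. Then draw variables independently from the chosen distribution. If $A$ is defined by at most $k$ variables other than $X_i$, then
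$$-P(A)\le E_P[X_iA]\le q\mu^{\otimes k}(A)-q\sum_lw_l\nu_l^{\otimes k}(A)\le0. \tag{6}$$
Thus $k$ observations never reveal the positive mean.

**Lemma 2.** *For each $k\ge4$ take a $k$-cover with first distribution $\mu_k$ and probability $q(k)$, and suppose that $\sup_kq(k)\operatorname{Var}(\mu_k)<\infty$. Put $\kappa_j=\max(4,k_{4^j})$.*

*If $\sum_jq(\kappa_j)=\infty$, there is a countably additive model, weakly irrelevant of order $(k_n)$, with $\underline P(\Delta_n/n\to0)=0$. If $(k_n)$ is bounded, there is a countably additive model of that order in which the weak law fails.*

*Proof.* Divide the indices into blocks $(4^{j-1},4^j]$, $j\ge1$, adding index $1$ to the first block. Under $P$, let the blocks be independent, and sample block $j$ from the $\kappa_j$-cover.

Let $\mathcal X_i$ be a finite set that contains the support of $X_i$ and has $[-1,0]$ in the interior of its convex hull. On $\prod_i\mathcal X_i$ take product measures $P_0$ and $P_{-1}$ whose marginals have full support and means $0$ and $-1$ respectively. Let $K$ consist of the mixtures of $P,P_0,P_{-1}$ that give $P$ weight less than one.

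Every member of $K$ gives positive probability to each nonempty event defined by finitely many variables, so the two conventions on conditioning agree. By (6) and independence of the blocks, all conditional means of $X_n$ involved in (1) lie in $[-1,0]$. The endpoints are attained by $P_{-1}$ and $P_0$. So weak irrelevance holds, with $\underline m_i=-1$ and $\overline m_i=0$.

For $j\ge2$, Chebyshev's inequality shows that the sum over block $j$ is at least $2\cdot4^{j-1}$ with $P$-probability at least
$$q(\kappa_j)\big(1-12\cdot4^{-j}\operatorname{Var}(\mu_{\kappa_j})\big).$$
By the second Borel–Cantelli lemma, this happens infinitely often, $P$-almost surely. But $\Delta_n/n\to0$ forces the block sums to be at most $4^{j-1}+o(4^j)$. Letting the weight of $P$ tend to one proves the first claim.

For the second, use a single infinite block and a $k$-cover with $k\ge\sup_nk_n$. The averages then converge to $1$ with $P$-probability $q(k)>0$. $\Box$

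## 3 Bounded variables

In this section, $\sup X_i-\inf X_i\le B$ for all $i$, for some finite $B$.

### 3.1 A concentration inequality

Bounds that decay exponentially in $k$ are known under $k$-wise independence [15]. We need the following counterpart.

**Theorem 1.** *If $X_1,\dots,X_n$ are weakly irrelevant of order $k$, then*
$$\overline P(\Delta_n^*\ge\epsilon n)\le8e^{-2k\epsilon^2/B^2}.$$

*Proof.* Let $s>0$. Apply Doob's inequality to $e^{s|M^J_t|/2}$, and then the Hoeffding–Azuma bound (see the Appendix). This gives
$$E_Q[\exp(s\max_t|M_t^J|)]\le8e^{s^2kB^2/8}.$$
By (5) and convexity, the same bound holds for $E_Q[\exp(sk\Delta_n^*/n)]$. Apply Markov's inequality with $s=4\epsilon/B^2$. $\Box$

### 3.2 Laws of large numbers

Put $H_j=[2^j,2^{j+1})$. Under irrelevance of order $(k_n)$, the variables indexed by $H_j$ have order $k_{2^j}$. For nonincreasing $a\ge0$, the series
$$\sum_na(k_n)/n,\qquad\sum_ja(k_{2^j}),\qquad\sum_ja(k_{4^j}) \tag{7}$$
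converge or diverge together.

**Lemma 3.** *Let $\theta>0$. Suppose that $\lim_{x\to\infty}\overline P(Z_i\ge x)=0$ for each $i$, and that*
$$\sum_j\overline P\Big(\max_{t\in H_j}\sum_{i=2^j}^tZ_i\ge\theta2^j\Big)<\infty.$$
*Then*
$$\lim_{N\to\infty}\sup_{N'}\overline P\Big(\exists n\in[N,N+N']:\sum_{i\le n}Z_i\ge3\theta n\Big)=0.$$

*Proof.* Let $N\ge2^m$. Since $\sum_{2^j\le n}2^j<2n$, the last event is covered by $\{\sum_{i<2^m}Z_i\ge\theta N\}$ and finitely many block events with $j\ge m$. Use finite subadditivity, let $N\to\infty$, and then let $m\to\infty$. $\Box$

To obtain a strong law, we apply the lemma to $X_i-\overline m_i$ and to $\underline m_i-X_i$, for every $\theta$.

**Theorem 2.** *Consider all models with uniformly bounded ranges that are weakly irrelevant of order $(k_n)$. The weak law holds in all of them if and only if $k_n\to\infty$. The strong law holds in all of them if and only if $k_n/\ln\ln n\to\infty$. The counterexamples can be taken two-valued, countably additive, and epistemically irrelevant of order $(k_n)$.*

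*Proof.* Suppose $k_n\to\infty$, and fix $k$. After finitely many variables are discarded, the rest have order $k$. The discarded terms are negligible after division by $n$, so
$$\limsup_n\overline P(\Delta_n\ge2\epsilon n)\le8e^{-2k\epsilon^2/B^2}.$$
Letting $k\to\infty$ gives the weak law.

Next, $k_n/\ln\ln n\to\infty$ if and only if $\sum_j\exp(-ck_{2^j})<\infty$ for every $c>0$. For the less obvious direction, convergence and monotonicity give $j\exp(-ck_{2^j})\to0$. So Theorem 1 and Lemma 3 give the strong law.

For necessity, take $L\ge2$ and let $\rho_a$ be the distribution on $\{-L,L\}$ with mean $a$. On a sequence of $k$ values whose signs sum to $s$,
$$\frac{\rho_1^{\otimes k}}{\rho_{-1}^{\otimes k}}=\Big(\frac{L+1}{L-1}\Big)^s\le e^{4s^+/L}. \tag{8}$$
Thus $\mu=\rho_1$, $\nu_1=\rho_{-1}$, $w_1=e^{4k/L}$ and $q=1/(1+w_1)$ form a $k$-cover.

If the series above diverges for some $c$, choose $L\ge4/c$ and apply (7) and Lemma 2, with $\mathcal X_i=\{-L,L\}$. The same lemma refutes the weak law when $(k_n)$ is bounded. Every function on two points is affine, so weak and epistemic irrelevance coincide in these models. $\Box$

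## 4 Unbounded variables

We use two families of moment functions $\phi$, each with a nondecreasing *rate* $r$.

* **Type I.** The function $\phi$ is convex and nondecreasing on $[0,\infty)$, with $\phi(0)=0$, $\phi(1)=1$, $\phi(x)/x\to\infty$, and $\phi(x)/x^2$ nonincreasing. The rate is $r(k)=\phi(k)/k$. This includes $x^p$ for $1<p\le2$.
* **Type II.** Here $\phi(x)=x^p$ with $p>2$, and $r(k)=(k\ln(k+1))^{p/2}$.

### 4.1 Concentration inequalities

**Theorem 3.** *Let $X_1,\dots,X_n$ be weakly irrelevant of order $k$.*

(a) *If every $X_i$ has variance at most $\sigma^2$ under every $P$, then*
$$\overline P(\Delta_n\ge\epsilon n)\le\frac{\sigma^2}{\epsilon^2k},\qquad\overline P(\Delta_n^*\ge\epsilon n)\le\frac{4\sigma^2}{\epsilon^2k}.$$

(b) *If $\phi$ has type I and $\overline E[\phi(|X_i|)]\le\Gamma$ for all $i$, then, for an absolute constant $C$,*
$$\overline P(\Delta_n^*\ge\epsilon n)\le\frac{C\Gamma}{\min(1,\epsilon^2)\,r(k)}.$$

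*Proof.* Let $d_i$, $i\in J$, be the increments of $M^J$.

(a) Conditional expectation minimizes mean square error, so $E_Q[d_i^2]\le E_Q[(X_i-E_P[X_i])^2]\le\sigma^2$. Hence $E_Q[(M_n^J)^2]\le k\sigma^2$, and Doob's inequality gives $E_Q[\max_t(M^J_t)^2]\le4k\sigma^2$. Now use (5), convexity and Markov's inequality.

(b) Jensen's inequality and $\phi(2x)\le4\phi(x)$ give $E_Q[\phi(|d_i|)]\le4\Gamma$. The function $u\mapsto\phi(\sqrt u)$ is subadditive, because $\phi(\sqrt u)/u$ is nonincreasing. The Burkholder–Davis–Gundy inequality therefore gives $E_Q[\phi(\max_t|M_t^J|)]\le Ck\Gamma$. Conclude as in (a), using $\phi(\epsilon k)\ge\min(1,\epsilon^2)\phi(k)$. $\Box$

For $k=n$, part (a) is Expression (2) without $\delta$. It is attained whenever $\sigma^2\le\epsilon^2n$. To see this, set all variables to zero, except that with probability $\sigma^2/(\epsilon^2n)$ one uniformly chosen variable equals $\pm\epsilon n$, with a fair sign.

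For $p>2$, averaging gives only $k^{-p/2}$, the optimal rate for a martingale with $k$ steps [12]. The true rate here is smaller, because many overlapping subsamples are constrained at once.

**Theorem 4.** *Let $p>2$ and $n\ge k^3$. If $X_1,\dots,X_n$ are weakly irrelevant of order $k$ and $\overline E[|X_i|^p]\le\Gamma$ for all $i$, then*
$$\overline P(\Delta_n^*\ge\epsilon n)\le\frac{C(p,\Gamma,\epsilon)}{(k\ln(k+1))^{p/2}}.$$

We first bound a single sum. Consider variables $\xi_i$ under a countably additive $Q$, with expectation $E$, such that
$$E[|\xi_i|^p]\le1,\qquad E[\xi_i\mid\xi_J]\le0\quad\text{for }J\subseteq[1,i-1],\ |J|<k. \tag{9}$$
The argument uses capital processes of the kind found in [16]. One random subsample estimates the quadratic variation, and a second carries the bets.

**Lemma 4.** *For $p>2$ there are $C$ and $k_0$, depending only on $p$, such that (9) implies*
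$$Q\Big(\sum_{i\le n}\xi_i\ge xn\Big)\le Cx^{-p}(k\ln k)^{-p/2}+Ck^{-p}$$
*whenever $k\ge k_0$, $n\ge k\ln k$ and $x>0$.*

*Proof.* **Truncation.** Define
$$\gamma=\frac{p-2}{4p},\quad\pi=\frac k{8n},\quad\beta=\Big(\frac{32}{xk}\Big)^p,\quad y_i=\frac{32\xi_i}{xk},\quad z_i=y_i\{|y_i|\le k^{-\gamma}\}.$$
We must show that $Q(\pi\sum y_i\ge4)\le C\beta(k/\ln k)^{p/2}+Ck^{-p}$. Note that
$$E[|y_i-z_i|]\le\beta k^{\gamma(p-1)},\qquad1+\gamma p<p/2. \tag{10}$$
Markov's inequality gives $Q(\pi\sum|y_i-z_i|\ge1)\le\beta k^{1+\gamma p}$, which is small enough. It remains to bound $Q(\pi\sum z_i\ge3)$.

Let $m$ be the least integer with $2^m\ge p\ln k$, and put $v_j=16^{-j}(\gamma/3)\ln k$. Since $2^m<2p\ln k$, we can choose $k_0$ so that
$$4^mk^{-\gamma}\le1/2,\qquad k^{-2\gamma}\le v_m/8 .$$

**Two subsamples.** Enlarge the space with Bernoulli variables $\alpha_i,\eta_i$ ($i\le n$) of mean $\pi$, independent of each other and of $\xi$. Let $O=\{\sum_i(\alpha_i+\eta_i)>k\}$. Then
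$$Q(O)\le e^{-k}e^{(e-1)k/4}\le e^{-k/2}.$$
Put $U_t=\sum_{i\le t}\alpha_iz_i^2$. Outside $O$, Minkowski's inequality gives $E[U_n^{p/2}\mid\alpha,\eta]\le\beta k^{p/2}$. So for $v>0$,
$$Q(U_n\ge v)\le\beta(k/v)^{p/2}+e^{-k/2}. \tag{11}$$

Define
$$I_j=\{i:v_{j+1}\le U_{i-1}<v_j\}\quad(0\le j<m),\qquad I_m=\{i:U_{i-1}<v_m\}.$$
Let $G$ be the event that $\pi\sum_{i\in I_j}z_i^2\le3v_j$ for all $j\le m$. We claim that $Q(G\mid\xi)\ge1/2$.

Fix $\xi$ and $j$, and let $t$ be the first index with $\pi\sum_{i\le t}z_i^2\ge2v_j$. If there is none, the condition for $j$ holds. Otherwise $U_t$ has mean in $[2v_j,3v_j]$ and variance at most $3k^{-2\gamma}v_j$. So $U_t\ge v_j$ except with probability at most $3k^{-2\gamma}/v_j$. When $U_t\ge v_j$ we have $I_j\subseteq[1,t]$, and the condition holds. The exceptional probabilities sum to at most $4k^{-2\gamma}/v_m\le1/2$, which proves the claim.

If $U_n<v_0$, the sets $I_j$ partition $[1,n]$. Since $\sum_j2^{-j}<3$, it follows that
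$$Q\Big(\pi\sum z_i\ge3\Big)\le2Q(U_n\ge v_0)+2\sum_{j=0}^mQ(F_j), \tag{12}$$
where
$$F_j=\Big\{\pi\sum_{i\in I_j}z_i\ge2^{-j},\ \ \pi\sum_{i\in I_j}z_i^2\le3v_j\Big\}.$$

**The expected gain is small.** Fix $j$. Put $\lambda=4^j$, $\Lambda=\exp(2^j)$, and
$$W_t=\prod_{i\in I_j,\ i\le t}(1+\lambda\eta_iz_i).$$
Let $\tau$ be the first $t$ with $W_t\ge\Lambda k^\gamma$, or $n$ if there is none. All factors lie in $[1/2,3/2]$, so $0<W_\tau\le2\Lambda k^\gamma$. Also,
$$W_\tau-1=\lambda\sum_i\eta_ih_iz_i,\qquad h_i=W_{i-1}\{i\in I_j,\ i\le\tau\}\in[0,\Lambda k^\gamma].$$

Fix $(\alpha,\eta)$ outside $O$ and an index $i$ with $\eta_i=1$. Then $h_i$ depends only on those $\xi_l$ with $l<i$ and $\alpha_l+\eta_l>0$. There are fewer than $k$ of them, so (9) gives $E[h_iy_i\mid\alpha,\eta]\le0$. At most $k$ indices have $\eta_i=1$. Using (10), and adding the contribution of $O$, we get
$$E[W_\tau-1]\le\Lambda\big(4^j\beta k^{1+\gamma p}+2k^\gamma e^{-k/2}\big). \tag{13}$$

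**The gain on $F_j$ is large.** Now fix $(\xi,\alpha)$ in $F_j$, and write $E_\eta$ for expectation over $\eta$. Put
$$D_t=\prod_{i\in I_j,\ i\le t}(1+\lambda\pi z_i),\qquad Z_t=W_t/D_t .$$
Then $Z$ is a positive martingale of mean one, and $\tau$ is a stopping time for $\eta$. Since $(1+\lambda\pi z_i)^2\ge1-\pi$,
$$E_\eta[Z_\tau^2]\le E_\eta[Z_n^2]=\prod_{i\in I_j}\Big(1+\frac{\lambda^2z_i^2\pi(1-\pi)}{(1+\lambda\pi z_i)^2}\Big)\le e^{3\lambda^2v_j}=k^\gamma .$$
Hence $E_\eta[Z_\tau\{Z_\tau\le2k^\gamma\}]\ge1/2$.

On $\{Z_\tau\le2k^\gamma\}$ we have $D_\tau\ge\Lambda/2$. This is immediate if $W_\tau\ge\Lambda k^\gamma$. Otherwise $\tau=n$. Then $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, together with $\pi\ln k\le1/8$, gives
$$\ln D_n\ge2^j-\pi\gamma\ln k\ge2^j-\ln2 .$$
Consequently $E_\eta[W_\tau]\ge\Lambda/4$ on $F_j$.

**Conclusion.** On $F_j$ the set $I_j$ is nonempty, and $W_\tau=1$ when $I_j$ is empty. Thus
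$$(\Lambda/4)\,Q(F_j)\le Q(I_j\ne\emptyset)+E[W_\tau-1].$$
By (13),
$$Q(F_j)\le4e^{-2^j}Q(I_j\ne\emptyset)+4^{j+1}\beta k^{1+\gamma p}+8k^\gamma e^{-k/2}.$$
For $j<m$, bound $Q(I_j\neq\emptyset)$ by (11) with $v=v_{j+1}$, and use $\sum_je^{-2^j}4^{(j+1)p}<\infty$. For $j=m$, use $e^{-2^m}\le k^{-p}$. The right side of (12) is therefore at most
$$C\beta(k/\ln k)^{p/2}+C\beta k^{1+\gamma p}(\ln k)^2+Ck^{-p}.$$
By (10), the first term absorbs the second. $\Box$

*Proof of Theorem 4.* We may assume $k\ge k_0$ and $\Gamma>0$. By Lemma 1, Expression (9) holds for $\xi_i=(X_i-\overline m_i)/(2\Gamma^{1/p})$, and also for $\xi_i=(\underline m_i-X_i)/(2\Gamma^{1/p})$. It suffices to bound $Q(\max_t\sum_{i\le t}\xi_i\ge5\theta n)$ for each fixed $\theta>0$. By appending zeros and halving $\theta$, we may suppose that $n$ is a power of two.

Choose $\ell$ with $k\le2^\ell<2k$. An initial segment of $[1,n]$ is a disjoint union of at most one dyadic interval of each length $2^{-l}n$, $0\le l\le\ell$, and part of one further dyadic interval of length $2^{-\ell}n$. Since $\sum_l2^{-l/2}<4$, the event implies one of the following:

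* for some $l\le\ell$, a dyadic interval $I$ of length $2^{-l}n$ has $\sum_I\xi_i\ge\theta2^{l/2}|I|$;
* a dyadic interval $I$ of length $2^{-\ell}n$ has $\sum_I|\xi_i|\ge\theta n$.

All these lengths are at least $k^2/2\ge k\ln k$. Apply Lemma 4 in the first case, and the Minkowski and Markov inequalities in the second. The total probability is at most
$$C\sum_{l=0}^\ell2^l\Big(\frac{2^{-lp/2}}{\theta^p(k\ln k)^{p/2}}+k^{-p}\Big)+\theta^{-p}2^{\ell(1-p)}.$$
This has the required order, because $p/2>1$ and $p-1>p/2$. $\Box$

### 4.2 Laws under weak irrelevance

We can now prove the main theorem.

**Theorem 5.** *Let $\phi$ have type I or II, with rate $r$. Consider all models, finitely additive or not, that are weakly irrelevant of order $(k_n)$ and satisfy $\sup_i\overline E[\phi(|X_i|)]<\infty$.*

(a) *The weak law holds in all of them if and only if $k_n\to\infty$.*

(b) *The strong law holds in all of them if and only if*
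$$\sum_n\frac1{n\,r(k_n)}<\infty . \tag{14}$$
*If the series diverges, one of the models is countably additive and has $\underline P(\Delta_n/n\to0)=0$.*

*For $\phi(x)=x^2$, the moment bound may be replaced by a uniform bound on variances, with no bound on $\overline m_i-\underline m_i$.*

*Proof.* **Sufficiency.** The weak law follows as in Theorem 2, using Theorem 3 or 4 and $r(k)\to\infty$.

For the strong law, apply Theorem 3 to $H_j$ with order $k_{2^j}$, or Theorem 4 with order $\min(k_{2^j},\lfloor2^{j/3}\rfloor)$. The resulting bounds are summable by (7) and (14). The tail condition of Lemma 3 follows from Markov's or Chebyshev's inequality, so that lemma applies.

**Necessity.** We construct $k$-covers, for $k\ge4$, with $q=1/R$, where
$$R=\int\phi(|x|)\,d\mu+\sum_lw_l\int\phi(|x|)\,d\nu_l\le C\,r(k). \tag{15}$$
Each integral is at least one by Jensen's inequality, so this value of $q$ is admissible. Variables sampled from the cover have $\phi$-moment at most $2$.

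In Lemma 2, include $\pm2$ in $\mathcal X_i$, and let the marginals of $P_0$ and $P_{-1}$ put so little mass elsewhere that their $\phi$-moments are at most $\phi(2)+1$. Necessity in both (a) and (b) then follows from (7) and Lemma 2, provided that $q\operatorname{Var}(\mu)$ stays bounded.

*Type I.* Write $\delta_x$ for the point mass at $x$, and take
$$\mu=\delta_1,\qquad\nu_1=\Big(1-\frac1{2k}\Big)\delta_1+\frac1{2k}\delta_{1-4k},\qquad w_1=2 .$$
This is a cover because $(1-1/(2k))^k\ge1/2$. Moreover $R\le3+\phi(4k)/k\le19r(k)$, and $\operatorname{Var}(\mu)=0$.

*Type II.* Let $L=\sqrt{k\ln k}$ and $b=1+\sqrt{2p+2}$. Take $\mu=\rho_1$, in the notation of Theorem 2. By (8), the distribution $\rho_{-1}$ with weight $e^{4b}$ covers all sequences whose sign sum $s$ is at most $bL$.

Let $\omega_s$ be the $\mu^{\otimes k}$-probability that the sign sum equals $s$. The sign sum has mean $k/L\le L$, so Hoeffding's inequality gives
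$$\sum_{s>bL}\omega_s\le e^{-(b-1)^2L^2/(2k)}=k^{-p-1}.$$
For each possible $s>bL$, put $a=sL/k$ and $u=-2k-(2k-1)a$, and add to the cover
$$\nu_s=\Big(1-\frac1{2k}\Big)\rho_a+\frac1{2k}\delta_u,\qquad w_s=2(k+1)\omega_s .$$
The mean of $\nu_s$ is $-1$.

Under $\rho_a^{\otimes k}$, the value $s$ is a mode of the sign sum, so it has probability at least $1/(k+1)$. We also have $\nu_s^{\otimes k}\ge\frac12\rho_a^{\otimes k}$. Both $\rho_a^{\otimes k}$ and $\mu^{\otimes k}$ are constant on the sequences with sign sum $s$. Hence $w_s\nu_s^{\otimes k}\ge\mu^{\otimes k}$ on those sequences, and we have a cover.

Finally, $|u|\le3kL$ and $\sum_sw_s\le4k^{-p}$. Therefore
$$L^p\le R\le(1+e^{4b}+4\cdot3^p)L^p .$$
This proves (15), and it gives $q\operatorname{Var}(\mu)\le L^{2-p}\le1$. $\Box$

### 4.3 Laws under epistemic irrelevance

Epistemic irrelevance controls conditional tails as well as conditional means. As a result, a first moment does as well as boundedness. The moment condition below is of the kind used in [8, 18], and the use of products over distinct indices follows [15].

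**Theorem 6.** *Put $T(t)=\sup_i\overline P(|X_i|>t)$. Consider all models that are epistemically irrelevant of order $(k_n)$ and satisfy $\int_0^\infty T(t)\,dt<\infty$. The weak law holds in all of them if and only if $k_n\to\infty$. The strong law holds in all of them if and only if $k_n/\ln\ln n\to\infty$.*

*Proof.* Necessity is contained in Theorem 2.

For sufficiency, fix $\theta>0$ and choose $b>0$ so that $G(t)=T(b+t)$ satisfies $\int_0^\infty G\le\theta/3$. Let $Y_i=(|X_i|-b)^+$. Integrating the tails of its bounded truncations and using (3) gives $\overline E[Y_i]\le\theta/3$.

Let $\Delta_n'$ be the analogue of $\Delta_n$ for the variables clipped to $[-b,b]$. Then
$$\Delta_n\le\Delta_n'+\theta n/3+\sum_{i\le n}Y_i . \tag{16}$$
The clipped variables are weakly irrelevant of order $(k_n)$, so Theorem 2 controls $\Delta_n'$. Since $\theta$ is arbitrary, Markov's inequality now gives the weak law.

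For the strong law, fix a block $H_j$ and put $n=2^j$, $k=k_n$. Iterating (4) gives, for $J\subseteq H_j$ with $|J|\le k$ and bounded $f\ge0$,
$$\overline E\Big[\prod_{i\in J}f(Y_i)\Big]\le\prod_{i\in J}\overline E[f(Y_i)]. \tag{17}$$
Let $Y_{(1)}\ge\dots\ge Y_{(n)}$ be the ordered values in the block. Define
$$u(s)=\inf\{t\ge0:G(t)\le s\},\qquad t_l=\frac{\theta n}{l^2}+u\Big(\frac l{3n}\Big)\quad(1\le l\le k).$$
Then $nG(t_l)\le l/3$. Since $u$ is nonincreasing and $\int_0^\infty u=\int_0^\infty G$, we also have $\sum_lt_l\le3\theta n$.

By (17) and $l!\ge(l/e)^l$,
$$\overline P(Y_{(l)}>t_l)\le\frac{(nG(t_l))^l}{l!}\le3(e/3)^l\,nG(\theta n/l^2).$$
These bounds are summable over all $j$ and $l$, because
$$\sum_j2^jG(\theta2^j/l^2)\le\frac{2l^2}\theta\int_0^\infty G\le l^2 .$$

Suppose instead that $Y_{(l)}\le t_l$ for all $l\le k$, and that $\sum_{H_j}Y_i\ge4\theta n$. Removing any $k-1$ or fewer terms then leaves a sum of at least $\theta n$. Summing over one index at a time yields
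$$\sum_{\substack{i_1,\dots,i_k\in H_j\\ \text{distinct}}}\ \prod_{l=1}^k\min(Y_{i_l},t_1)\ge(\theta n)^k .$$
By (17), the left side has upper expectation at most $(\theta n/3)^k$. So this case has upper probability at most $3^{-k}$.

Since $\sum_j3^{-k_{2^j}}<\infty$, we conclude that $\sum_j\overline P(\sum_{H_j}Y_i\ge4\theta2^j)<\infty$. Lemma 3, Theorem 2 and (16) give
$$\lim_{N\to\infty}\sup_{N'}\overline P(\exists n\in[N,N+N']:\Delta_n\ge14\theta n)=0 .$$
As $\theta$ is arbitrary, the strong law follows. $\Box$

## 5 Discussion

With $k_n=n$, Theorems 3 and 5 contain Cozman's theorem and answer his question about disintegrability. The reason is that Expression (1) concerns all events defined by the conditioning variables, so it passes to the countably additive measure of Lemma 1. In this case, for type I, condition (14) becomes $\sum1/\phi(n)<\infty$. That is Chung's classical condition [2]; see [9] for martingale strong laws.

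The main contribution is the behavior at smaller orders. With bounded variances, order $(\ln n)^{1+c}$ suffices for any $c>0$, but order $\ln n$ does not. With bounded fourth moments, order $\sqrt{\ln n}$ suffices. This last fact needs the logarithm in Theorem 4, since the martingale rate $k^{-2}$ would leave a divergent series.

These thresholds are caused by imprecision. For a single measure, weak irrelevance of order two already makes the variables uncorrelated. An interval of means gives only inequalities, and a rare component with the wrong mean can then stay hidden from every small sample.

We have not optimized the constant or the restriction $n\ge k^3$ in Theorem 4. Moment functions that grow faster than $x^2$ and are not powers also remain to be treated.

## A Auxiliary inequalities

The following classical results are used only under countably additive measures. Let $M$ be a martingale with $M_0=0$ and increments $d_1,\dots,d_k$.

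*Doob* [9]. A nonnegative submartingale $Z$ satisfies $E[\max_{t\le k}Z_t^2]\le4E[Z_k^2]$.

*Hoeffding–Azuma* [10]. If each $d_i$, given the past, lies in an interval of length $B$, then $E[e^{sM_k}]\le e^{s^2kB^2/8}$ for all real $s$. Hence $P(M_k\ge x)\le e^{-2x^2/(kB^2)}$ for $x>0$.

*Burkholder–Davis–Gundy* [1]. If $\phi\ge0$ is convex on $[0,\infty)$, with $\phi(0)=0$ and $\phi(2x)\le4\phi(x)$, then for an absolute constant $C$,
$$E\big[\phi(\max_t|M_t|)\big]\le C\,E\Big[\phi\Big(\big(\textstyle\sum_id_i^2\big)^{1/2}\Big)\Big].$$
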